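# PRESCRIBED SECTIONS OF $*$-CONTINUOUS CONVEX SETS AND THE LIMITS OF SEPARATION AND SOLVABILITY WITHOUT INTERIOR POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng proved separation and solvability theorems for $*$-continuous convex sets under interiority assumptions. We determine how far these assumptions can be weakened if the conclusions are to hold for all $*$-continuous sets. The main tool is a construction of $*$-continuous sets with prescribed sections in weakly compactly generated (WCG) spaces. We show that a closed convex set $B$ in a Banach space $X$ can be separated from every disjoint $*$-continuous set if and only if $X$ is not WCG, or $B$ contains no half-line, or $B+V$ has an interior point for some finite dimensional subspace $V$. We also characterize the proper lower semicontinuous convex objectives that are weakly well-posed, and those that attain their infimum, on every $*$-continuous set where this infimum is finite and exceeds the unconstrained one.

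**Keywords.** $*$-continuous convex set; Separation; Weakly compactly generated space; Well-posed solvability.

## 1. Introduction

Throughout, $X$ is a real Banach space and convex sets are nonempty. Gale and Klee [1] called a closed convex set $A$ *continuous* when its support functional $\sigma_A(x^*):=\sup_{a\in A}\langle x^*,a\rangle$ is continuous, as an extended-real function, on $X^*\setminus\{0\}$. In $\mathbb R^n$ these are exactly the sets with the strict separation property, which means that every disjoint closed convex set lies at positive distance. The reflexive case is due to Ernst, Théra and Zălinescu [2] and Ernst and Théra [3].

**Theorem 1.1.** *In a reflexive space, the unbounded closed convex sets with the strict separation property are the unbounded continuous sets that have interior points.*

To work without reflexivity, Zheng [4] called a closed convex set $A$ *$*$-continuous* if, for each $x^*\in\operatorname{dom}(\sigma_A)\setminus\{0\}$, every maximizing sequence of $x^*$ on $A$ has a weakly convergent subsequence. For a proper lower semicontinuous convex function $f$, consider the problem
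$$\mathscr P_A(f)\qquad\qquad \text{minimize } f(x)\quad\text{subject to } x\in A.$$
It is *$\mathscr{WG}$-well-posed solvable* if every minimizing sequence has a weakly convergent subsequence. We say that $A$ is *active* for $f$ if $\inf_Xf<\inf_Af<+\infty$. The following is contained in [4, Theorems 3.1–3.6].

**Theorem 1.2.** *Let $A$ be $*$-continuous, $B$ closed and convex, and $f$ proper, lower semicontinuous and convex.*

*(i) If $\operatorname{int}(A-B)\ne\emptyset$, then $A-B$ is closed. If also $A\cap B=\emptyset$, there are $x^*\in X^*$, $a\in A$ and $b\in B$ with*
$$\langle x^*,a\rangle=\inf_A x^*>\sup_B x^*=\langle x^*,b\rangle. \tag{1.1}$$

*(ii) If $A$ is active for $f$, and either $f$ is finite and continuous on $X$ or $\operatorname{int}(A)\neq\emptyset$, then $\mathscr P_A(f)$ is $\mathscr{WG}$-well-posed solvable.*

*(iii) If $\operatorname{epi}(f)$ is $*$-continuous, $B\cap\operatorname{int}(\operatorname{dom}(f))\ne\emptyset$ and $\inf_Bf>-\infty$, then $\mathscr P_B(f)$ is $\mathscr{WG}$-well-posed solvable.*

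The interiority assumptions are restrictive. In fact, the second alternative in (ii) and the hypotheses of (iii) can be met only in reflexive spaces (Remark 2.1). We therefore ask for which $B$, and for which $f$, these conclusions hold with no assumption on the other datum beyond $*$-continuity.

Maximality questions of this kind go back to Klee [5] in finite dimensions. The closest infinite dimensional result we know is that of Ernst and Théra [6]. Using codimension and relative interior, they described the unbounded closed convex sets in a Hilbert space that can be separated from *all* disjoint closed convex sets. See also Phung [7] for the failure of strict separation for unbounded locally compact sets in infinite dimensional Hilbert spaces. Our question is different: the set $B$ is given, and the obstruction must itself be $*$-continuous.

Theorems 3.4 and 3.5 answer it in every Banach space. Their positive parts rest on Dieudonné's closedness argument [8]. Their negative parts come from Theorem 3.2, which constructs a $*$-continuous set with a prescribed intersection with $B$. It is known from [2, 3] that a section of a continuous set need not be continuous. Corollary 3.1 identifies all sections of $*$-continuous sets by any given closed subspace of infinite codimension in a WCG space.

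## 2. Preliminaries

Let $U$ be the closed unit ball of $X$. For a closed convex set $C$, the recession cone $C^\infty$ consists of $0$ and the directions of the half-lines in $C$. One has $C+C^\infty=C$, and $u\in C^\infty$ if and only if $\langle x^*,u\rangle\le0$ for all $x^*\in\operatorname{dom}(\sigma_C)$. In particular, $C^\infty$ contains every weak limit of $c_n/t_n$ with $c_n\in C$ and $t_n\to+\infty$. We refer to [9] for convex analysis and use the Eberlein–Šmulian theorem without mention.

The space $X$ is WCG if it is the closed linear span of a weakly compact set. We need the following results of James [10], Davis, Figiel, Johnson and Pełczyński [11], and Amir and Lindenstrauss [12], respectively.

**Lemma 2.1.** *(i) A bounded subset of $X$ on which every $x^*\in X^*$ attains its supremum is relatively weakly compact.*

*(ii) If $X$ is WCG, there are a reflexive space $Z$ and a bounded linear operator $J:Z\to X$ with dense range.*

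*(iii) If $X$ is WCG, its dual ball is an Eberlein compact in the weak$^*$ topology. Consequently, each point in the weak$^*$ closure of a bounded set $G\subset X^*$ is the weak$^*$ limit of a sequence in $G$.*

**Definition 2.1.** (a) A closed convex set $C$ is *capped by* $\ell\in X^*$ if $\{x\in C:\langle\ell,x\rangle\le t\}$ is weakly compact for every $t\in\mathbb R$. It is *capped* if such an $\ell$ exists.

(b) A convex set $D$ is *thick* if $\operatorname{int}(D+V)\neq\emptyset$ for some finite dimensional subspace $V$.

(c) A bounded set $E$ is *thin* if there is a weak$^*$ null sequence $\{g_n\}$ of norm-one functionals with $\limsup_n\sigma_E(g_n)\le0$.

Closed convex subsets of capped sets are capped. Capped sets contain no line, and a finite dimensional closed convex set containing no line is capped. If $B$ is not thick and $C$ is finite dimensional, then $B-C$ is not thick. The sum of a thin set and a compact set is thin. Thin sets are nowhere dense, since $x+rU\subset\operatorname{cl}(E)$ gives $\sigma_E(g_n)\ge\langle g_n,x\rangle+r\to r$.

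By Borwein, Lucet and Mordukhovich [13], the thick closed convex sets are the compactly epi-Lipschitzian ones, that is, those with nonempty interior in a closed affine subspace of finite codimension containing them. Our proofs do not use this description.

**Lemma 2.2.** *Let $C$ be capped by $\ell$, and put $F:=\{u\in C^\infty:\langle\ell,u\rangle=1\}$.*

*(i) $F$ is weakly compact, and every nonzero element of $C^\infty$ is a positive multiple of an element of $F$. If $C^\infty=\{0\}$, then $C$ is weakly compact.*

*(ii) If $x^*$ is negative on $C^\infty\setminus\{0\}$, then $C$ is capped by $-x^*$. In particular, $\sigma_C(x^*)<+\infty$.*

*(iii) (Dieudonné [8].) If $B$ is closed and convex and $B^\infty\cap C^\infty=\{0\}$, then $C-B$ is closed.*

*Proof.* (i) Fix $c_0\in C$ and let $S:=\{x\in C:\langle\ell,x-c_0\rangle\le1\}$. Since $S$ is weakly compact, $\ell$ is positive on $C^\infty\setminus\{0\}$, and the weakly closed set $F\subset S-c_0$ is weakly compact.

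Suppose that $c_n\in C$ and $\|c_n\|\to\infty$. Then $t_n:=\langle\ell,c_n-c_0\rangle\to+\infty$, and $c_0+(c_n-c_0)/t_n\in S$ for large $n$. Hence
$$\text{a subsequence of }\{c_n/t_n\}\text{ converges weakly to some }u\in F. \tag{2.1}$$
Thus $C^\infty=\{0\}$ forces $C$ to be bounded, and so weakly compact.

(ii) Each nonempty set $\{x\in C:\langle x^*,x\rangle\ge t\}$ is capped and contains no half-line, so (i) applies to it.

(iii) Let $c_n-b_n\to z$ with $c_n\in C$ and $b_n\in B$. If $\{c_n\}$ were unbounded, the vector $u$ obtained from (2.1) would also be a weak limit of a subsequence of $\{b_n/t_n\}$, and would belong to $B^\infty$. So $\{c_n\}$ is bounded, and a subsequence converges weakly to some $c\in C$. Then $c-z\in B$. □

The next proposition is a variant of Saint Raymond's theorem on weak compactness of sublevel sets [14]. The idea of reducing such a statement to James's theorem by a projective map is due to Moors [15].

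**Proposition 2.1.** *A closed convex set $A$ is $*$-continuous if and only if it is capped by $-x^*$ for every $x^*\in\operatorname{dom}(\sigma_A)\setminus\{0\}$.*

*Proof.* Sufficiency is immediate. Let $A$ be $*$-continuous and $x^*\in\operatorname{dom}(\sigma_A)\setminus\{0\}$. By [4, Remark 2.1], $A$ is continuous. So $\sigma_A\le M$ on a closed ball of some radius $r>0$ about $x^*$, which means that $\langle x^*,a\rangle+r\|a\|\le M$ for all $a\in A$. Fix $\gamma>\sigma_A(x^*)$. It follows that
$$D:=\Big\{\frac{a}{\gamma-\langle x^*,a\rangle}:a\in A\Big\}$$
is bounded. Choose $e\in X$ with $\langle x^*,e\rangle=1$. We show that each $h\in X^*$ attains its supremum on $D\cup\{e,-e\}$.

Put $\mu:=\sup_Dh$. We may assume that $\mu>|\langle h,e\rangle|$, so that $x^*+h/\mu\neq0$. For $\nu>0$,
$$\mu\le\nu\iff\sigma_A(x^*+h/\nu)\le\gamma .$$
Continuity of $\sigma_A$ at $x^*+h/\mu$ therefore gives $\sigma_A(x^*+h/\mu)=\gamma$. By $*$-continuity this supremum is attained at some $a\in A$, and $h$ equals $\mu$ at the corresponding point of $D$.

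By Lemma 2.1(i), $D$ is relatively weakly compact. It remains to note that $\{a\in A:\langle x^*,a\rangle\ge t\}\subset[0,\gamma-t]D$ for $t\le\gamma$. □

**Remark 2.1.** Let $A\neq X$ be $*$-continuous. Then $A$ is capped, and
$$\langle x^*,u\rangle<0\qquad\forall x^*\in\operatorname{dom}(\sigma_A)\setminus\{0\},\ \forall u\in A^\infty\setminus\{0\}. \tag{2.2}$$
If $\operatorname{int}(A)\ne\emptyset$, some ball is weakly compact, so $X$ is reflexive. If $A$ is unbounded, then $A^\infty\ne\{0\}$, and (2.2) shows that no nonzero functional vanishes on $A$. As $A$ is a countable union of weakly compact sets, $X$ is then WCG.

The passage from nets to sequences in part (ii) below is familiar from the theory of normal compactness; see Fabian and Mordukhovich [16].

**Lemma 2.3.** *Let $B$ and $C$ be closed convex sets, $D:=B-C$ and $D_m:=(B\cap mU)-(C\cap mU)$, where $m\in\mathbb N$ is large enough that $D_m\ne\emptyset$.*

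*(i) If $D$ is thick and dense, then $D=X$.*

*(ii) If $X$ is WCG and $D$ is not thick, then every $D_m$ is thin.*

*Proof.* Let $G:=D_m+P$ with $P$ compact and convex. We first recall the standard fact that
$$\operatorname{int}(\operatorname{cl}(G))\subset G. \tag{2.3}$$
If $x+rU\subset\operatorname{cl}(G)$, then $rU\subset(G-x)+\frac r2U$. Iteration gives $y_k\in G$ with $\sum_{k\ge0}2^{-k}(y_k-x)=0$. Thus $x=\sum_{k\geq0}2^{-k-1}y_k$, which lies in $G$ because $G$ is a sum of bounded closed convex sets.

(i) After a translation it suffices to prove $0\in D$. Suppose not. By (2.3), there are points of norm at most $1/n$ outside $\operatorname{cl}(D_n)$. Separating them gives norm-one functionals $g_n$ with $\sigma_{D_n}(g_n)\le1/n$. Every weak$^*$ cluster point of $\{g_n\}$ is nonpositive on the dense set $D$, and so is zero. Hence $\{g_n\}$ is weak$^*$ null and every $D_m$ is thin. For finite dimensional $V$, the set $D+V=\bigcup_m(D_m+(V\cap mU))$ is then meagre, contrary to thickness.

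(ii) Fix $d\in D_m$ and put $E:=D_m-d$. Let $V$ be finite dimensional and $k\in\mathbb N$. By (2.3), $\operatorname{cl}(E+(V\cap U))$ has empty interior. So there is a norm-one $g$ with
$$\sigma_E(g)+\|g|_V\|\le1/k,$$
and both terms on the left are nonnegative. Therefore $(0,0)$ lies in the weak$^*$ closure of
$$\{(g,1/k):k\in\mathbb N,\ \|g\|=1,\ \sigma_E(g)\le1/k\}\subset(X\times\mathbb R)^*.$$
Lemma 2.1(iii), applied to $X\times\mathbb R$, shows that $E$ is thin. Hence so is $D_m$. □

**Lemma 2.4.** *Let $X$ be WCG and let $\{E_j\}$ be a countable family of thin sets. Then there are $z\in X$ and a weakly compact symmetric convex set $K$ with dense linear span such that*
$$(\theta z+\operatorname{span}(K))\cap E_j=\emptyset\qquad\text{for all }\theta>0\text{ and all }j.$$

*Proof.* For each $j$, choose a sequence $\{g_{j,n}\}_n$ as in Definition 2.1(c). Take $J:Z\to X$ from Lemma 2.1(ii) and put $N:=\bigcap_{j,n}\ker(J^*g_{j,n})$. By reflexivity, $(Z/N)^*=N^\perp$ is the norm-closed span of the functionals $J^*g_{j,n}$. So $Z/N$ is separable, and there is a norm null sequence $\{x_i\}$ in $X$ such that $J(N)+\operatorname{span}\{x_i\}$ is dense.

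Let $U_N$ be the closed unit ball of $N$, and set
$$K:=J(U_N)+\overline{\operatorname{conv}}\{\pm x_i:i\in\mathbb N\}.$$
The first summand is weakly compact and is annihilated by every $g_{j,n}$. The second is norm compact. Hence $\sigma_K(g_{j,n})\to0$ as $n\to\infty$, and all the sets $m([0,1]E_j+K)$, $m\in\mathbb N$, are thin. By Baire's theorem, some $z$ lies outside their union. Such a $z$ has the required property. □

## 3. Main Results

We begin with an alternative that contains the closedness assertion of Theorem 1.2(i).

**Theorem 3.1.** *Let $A\ne X$ be $*$-continuous and let $B$ be closed and convex.*

*(i) If $A^\infty\cap B^\infty=\{0\}$, then $A-B$ is closed.*

*(ii) If $A^\infty\cap B^\infty\ne\{0\}$, then $A-B$ is dense. If it is also thick, it equals $X$.*

*Proof.* Part (i) follows from Remark 2.1 and Lemma 2.2(iii). For (ii), let $0\neq u\in A^\infty\cap B^\infty$. A nonzero $x^*$ bounded above on $A-B$ would satisfy $\langle x^*,u\rangle<0$ by (2.2). It would also satisfy $\langle x^*,u\rangle\ge0$, being bounded below on $B$. So $A-B$ is dense, and Lemma 2.3(i) gives the last assertion. □

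We now enlarge a capped set to a $*$-continuous one. The vector $z$ below will serve to push all the added points away from a given set.

**Proposition 3.1.** *Let $C$ be unbounded and capped by $\ell$, and let $F$ be as in Lemma 2.2. Let $z\in X$, and let $K$ be a weakly compact symmetric convex set with dense linear span. Then*
$$A:=\{c+\theta z+sk+tv:\ c\in C,\ k\in K,\ v\in F,\ \theta\in[0,1],\ s,t\ge0,\ s^2\le\theta t\}$$
*is a $*$-continuous closed convex set different from $X$, and*
$$C\subset A\subset C\cup\big(C+(0,1]z+\operatorname{span}(K)\big). \tag{3.1}$$
*Moreover, $\operatorname{dom}(\sigma_A)\setminus\{0\}=\{x^*:\sigma_F(x^*)<0\}$. If $z=0$, then on this set*
$$\sigma_A(x^*)=\sigma_C(x^*)+\frac{\sigma_K(x^*)^2}{4|\sigma_F(x^*)|}. \tag{3.2}$$

*Proof.* By Lemma 2.2(i), $F\ne\emptyset$. The admissible triples $(\theta,s,t)$ form a convex set, and $C$, $K$ and $F$ are convex. Hence $A$ is convex. If $\theta=0$, then $s=0$ and $c+tv\in C$. This gives (3.1).

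Let $x^*\ne0$, so that $\alpha:=\sigma_K(x^*)>0$. If $\sigma_F(x^*)\ge0$, choose $k\in K$ and $v\in F$ maximizing $x^*$. Then $x^*$ tends to $+\infty$ along the points $c+z+sk+s^2v\in A$ as $s\to\infty$.

Now suppose that $\beta:=-\sigma_F(x^*)>0$. By Lemma 2.2(ii), $C$ is capped by $-x^*$. If $x^*$ is at least $\tau$ at a point $c+\theta z+sk+tv$ of $A$, then
$$\tau\le\langle x^*,c\rangle+|\langle x^*,z\rangle|+\alpha\sqrt t-\beta t.$$
Since $\sigma_C(x^*)<+\infty$, this bounds $t$ and $s$ from above and $\langle x^*,c\rangle$ from below. The tuples $(c,k,v,\theta,s,t)$ representing such points therefore form a compact set for the product of the weak topologies. Its continuous image $\{a\in A:\langle x^*,a\rangle\ge\tau\}$ is weakly compact.

Taking $x^*=-\ell$, we see that $A$ is closed and $A\neq X$. Proposition 2.1 now shows that $A$ is $*$-continuous. Finally, (3.2) follows from $\max_{t\ge0}(\alpha\sqrt t-\beta t)=\alpha^2/(4\beta)$. □

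**Theorem 3.2.** *Let $X$ be WCG and let $C$ be capped. Let $B$ be the union of countably many closed convex sets $B_j$ such that no $B_j-C$ is thick. Then there is a $*$-continuous set $A\neq X$ with*
$$C\subset A\qquad\text{and}\qquad A\cap B=C\cap B.$$

*Proof.* If $C$ is bounded, it is weakly compact, and we take $A=C$. Otherwise, Lemma 2.3(ii) shows that $B-C$ is a countable union of thin sets. By Lemma 2.4, there are $z$ and $K$ such that $\theta z+\operatorname{span}(K)$ misses $B-C$ for all $\theta>0$. Hence $C+(0,1]z+\operatorname{span}(K)$ misses $B$. The set $A$ of Proposition 3.1 is as required, by (3.1). □

For linear sections this yields a dichotomy.

**Corollary 3.1.** *Let $Y$ be a closed subspace of a WCG space $X$. Consider the nonempty sections $A\cap Y$, where $A\ne X$ is $*$-continuous.*

*(i) If $Y$ has finite codimension, every such section is $*$-continuous in $Y$.*

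*(ii) If $Y$ has infinite codimension, these sections are exactly the capped subsets of $Y$.*

*Proof.* Every such section $C$ is capped. For (ii), apply Theorem 3.2 with $B=Y$, which is not thick.

For (i), let $y^*\in Y^*\setminus\{0\}$ be bounded above on $C$. The set $H:=\{y\in Y:\langle y^*,y\rangle\ge\sigma_C(y^*)+1\}$ is thick in $X$ and misses $A$. Theorem 3.1(ii) forces $A^\infty\cap H^\infty=\{0\}$. So $y^*$ is negative on $C^\infty\setminus\{0\}$, and Lemma 2.2(ii) and Proposition 2.1 apply. □

We can also decide, in any Banach space, when one of two disjoint closed convex sets has a $*$-continuous enlargement that still misses the other. For a bounded set this happens exactly when it is weakly compact. The unbounded case is as follows.

**Theorem 3.3.** *Let $B$ and $C$ be disjoint closed convex sets in a Banach space $X$, with $C$ unbounded. There is a $*$-continuous set $A\supset C$ with $A\cap B=\emptyset$ if and only if both of the following hold:*

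*(a) $X$ is WCG and $C$ is capped;*

*(b) $B^\infty\cap C^\infty=\{0\}$, or $B-C$ is not thick.*

*Proof.* Suppose that $A$ exists. Then (a) follows from Remark 2.1. If (b) failed, Theorem 3.1(ii) would give $A-B=X$, contradicting $A\cap B=\emptyset$.

Conversely, assume (a) and (b). If $B-C$ is not thick, use Theorem 3.2. So let $B^\infty\cap C^\infty=\{0\}$, and take $F$ as in Lemma 2.2. Since $C-B$ is closed and misses $0$, some $x_0^*$ satisfies $\sigma_C(x_0^*)<\inf_Bx_0^*$. Note that $\sigma_F(x_0^*)\le0$.

Fix $b\in B$. The weakly compact sets $F\cap\frac1n(B-b)$ decrease to $F\cap B^\infty=\emptyset$, so one of them is empty. Strict separation of $F$ from the corresponding set $\frac1n(B-b)$, which contains $0$, gives $y^*$ with $\sigma_F(y^*)<0$ and $\inf_By^*>-\infty$. By Lemma 2.2(ii), $\sigma_C(y^*)<+\infty$. Thus, for small $\varepsilon>0$, the functional $x^*:=x_0^*+\varepsilon y^*$ satisfies
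$$\sigma_F(x^*)<0\qquad\text{and}\qquad\sigma_C(x^*)<\inf_Bx^*.$$
Apply Proposition 3.1 with $z=0$, taking for $K$ the image of a sufficiently small closed ball about $0$ under the operator $J$ of Lemma 2.1(ii). By (3.2), $\sigma_A(x^*)<\inf_Bx^*$. □

The next theorem gives the exact scope of parts (i) and (iii) of Theorem 1.2 for a given set $B$.

**Theorem 3.4.** *For a closed convex set $B$ in a Banach space $X$, the following are equivalent.*

*(i) $X$ is not WCG, or $B$ contains no half-line, or $B$ is thick.*

*(ii) $A-B$ is closed for every $*$-continuous set $A$.*

*(iii) Every $*$-continuous set $A$ disjoint from $B$ can be separated from $B$ as in (1.1).*

*(iv) For every $*$-continuous set $A$ disjoint from $B$, there is $x^*\neq0$ with $\inf_Ax^*\ge\sup_Bx^*$.*

*(v) $\mathscr P_B(f)$ is $\mathscr{WG}$-well-posed solvable for every proper lower semicontinuous convex $f$ such that $\operatorname{epi}(f)$ is $*$-continuous and $\inf_Bf$ is finite.*

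*(vi) $\mathscr P_B(f)$ has a solution for every $f$ as in (v).*

*Proof.* (i)⇒(ii). We may assume $A\ne X$. If $X$ is not WCG, then $A$ is bounded by Remark 2.1. In each of the three cases of (i), Theorem 3.1 therefore shows that $A-B$ is closed.

(ii)⇒(iii). We follow the proof of [4, Theorem 3.2]. Ekeland's principle gives a point $d=a-b\neq0$, with $a\in A$ and $b\in B$, that minimizes $\|\cdot\|+\frac12\|\cdot-d\|$ over $A-B$. By the sum rule, some $x^*$ within distance $1/2$ of $\partial\|\cdot\|(d)$ attains its minimum over $A-B$ at $d$. Since $\langle x^*,d\rangle\ge\|d\|/2>0$, we obtain (1.1).

The implications (iii)⇒(iv) and (v)⇒(vi) are clear.

(iv)⇒(i). Suppose that (i) fails, and take $0\neq u\in B^\infty$. As $B$ is not thick, there is $c\notin B+\mathbb Ru$. Theorem 3.2 gives a $*$-continuous set $A\supset c+\mathbb R_+u$ disjoint from $B$. By Theorem 3.1(ii), $A-B$ is dense, so (iv) fails.

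(i)⇒(v). Put $\lambda:=\inf_Bf$ and $B':=B\times\{\lambda-1\}$. Then $B'$ satisfies (i) in $X\times\mathbb R$ and misses $\operatorname{epi}(f)$. By (i)⇒(ii), $\operatorname{epi}(f)-B'$ is closed. It misses the origin, so it is not dense, and Theorem 3.1(ii) gives
$$\operatorname{epi}(f)^\infty\cap(B^\infty\times\{0\})=\{(0,0)\}.$$
The capped set $\operatorname{epi}(f)\cap(B\times[\lambda,\lambda+1])$ thus contains no half-line and is weakly compact. For any minimizing sequence $\{b_n\}$, it contains $(b_n,f(b_n))$ for all large $n$. This proves (v).

(vi)⇒(i). Suppose that (i) fails, and take $b\in B$ and $0\ne u\in B^\infty$. The planar set
$$C:=\{(b+tu,r):t\ge0,\ r\ge e^{-t}\}$$
is capped, and $B\times\mathbb R$ is not thick. Theorem 3.2 gives a $*$-continuous set $A\neq X\times\mathbb R$ with $A\cap(B\times\mathbb R)=C$. Since $(0,1)\in A^\infty$ and $A$ contains no line, $A$ is the epigraph of a proper lower semicontinuous convex function $f$. We have $f(b+tu)=e^{-t}$ for $t\ge0$, and $f=+\infty$ on the rest of $B$. So $\inf_Bf=0$ is not attained. □

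In general, interiority cannot be dropped even when both data are $*$-continuous.

**Corollary 3.2.** *Every infinite dimensional WCG space contains a $*$-continuous set $B$ with the following two properties. Some $*$-continuous set $A$ is disjoint from $B$ and has $A-B$ dense. Some proper lower semicontinuous convex function with $*$-continuous epigraph has a finite, unattained infimum on $B$.*

*Proof.* A half-line $H$ is not thick. The proof of (iv)⇒(i) gives a $*$-continuous set $B$ that misses $H$ and contains a half-line with the same direction. By Theorem 3.1(ii), $B$ is not thick. Now apply the proofs of (iv)⇒(i) and (vi)⇒(i) to $B$. □

Finally, we fix the objective and let the constraint set vary, as in Theorem 1.2(ii). Here well-posedness and solvability lead to different conditions.

**Theorem 3.5.** *Let $f$ be a proper lower semicontinuous convex function on a Banach space $X$, and let $\mathcal A$ be the family of $*$-continuous sets that are active for $f$.*

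*(i) If $X$ is not WCG or $\operatorname{dom}(f)$ is thick, then $\mathscr P_A(f)$ is $\mathscr{WG}$-well-posed solvable for every $A\in\mathcal A$.*

*Suppose now that $X$ is WCG and $\operatorname{dom}(f)$ is not thick.*

*(ii) $\mathscr P_A(f)$ is $\mathscr{WG}$-well-posed solvable for every $A\in\mathcal A$ if and only if $\inf_Hf=\inf_Xf$ for every half-line $H$ on which $f$ is bounded above.*

*(iii) $\mathscr P_A(f)$ has a solution for every $A\in\mathcal A$ if and only if $\mathscr P_C(f)$ has a solution for every active closed convex set $C$ of dimension at most two that contains no line.*

*Proof.* Put $L_\mu:=\{x:f(x)\le\mu\}$ and $Q:=\{u:(u,0)\in\operatorname{epi}(f)^\infty\}$. Then $Q$ is the recession cone of every nonempty $L_\mu$, and $f$ is nonincreasing in each direction of $Q$. For $A\in\mathcal A$, write $\lambda:=\inf_Af$. Then $\lambda$ is finite and $A\ne X$. We claim that
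$$\mathscr P_A(f)\text{ is }\mathscr{WG}\text{-well-posed solvable}\iff A^\infty\cap Q=\{0\}. \tag{3.3}$$
If $A^\infty\cap Q=\{0\}$, then $A\cap L_{\lambda+1}$ is weakly compact by Lemma 2.2(i). If $0\ne u\in A^\infty\cap Q$ and $\{a_n\}$ is minimizing, then so is $\{a_n+t_nu\}$ for any $t_n\ge0$, and we can make its norms tend to infinity. This proves (3.3).

(i) Let $A\in\mathcal A$. If $X$ is not WCG, then $A$ is bounded and (3.3) applies. Suppose that $\operatorname{dom}(f)+V$ has an interior point, with $V$ finite dimensional. This set is the union of the closed sets $L_m+(V\cap mU)$, so some $L_m$ is thick by Baire's theorem. Choose $x_0$ and $\mu$ with $f(x_0)<\mu<\lambda$. For small $\theta>0$, we have $(1-\theta)x_0+\theta L_m\subset L_\mu$. Thus $L_\mu$ is thick, and it misses $A$. Theorem 3.1(ii) gives $A^\infty\cap Q=\{0\}$.

For the necessity parts of (ii) and (iii), let $C$ be a finite dimensional active closed convex set containing no line. Theorem 3.2, applied to the nonempty sets $B_j=L_j$, gives a $*$-continuous set $A\supset C$ with
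$$A\cap\operatorname{dom}(f)=C\cap\operatorname{dom}(f). \tag{3.4}$$
So $A\in\mathcal A$, and $\mathscr P_A(f)$ and $\mathscr P_C(f)$ have the same value and the same solutions.

(ii) Suppose that $f$ is bounded above on a half-line $H$ and $\inf_Hf>\inf_Xf$. Take $C=H$ in (3.4). The direction of $H$ lies in $A^\infty\cap Q$, so well-posedness fails by (3.3).

Conversely, suppose that well-posedness fails for some $A\in\mathcal A$. Take $0\neq u\in A^\infty\cap Q$ and $a\in A\cap\operatorname{dom}(f)$. On the half-line $a+\mathbb R_+u$, we have $\inf_Xf<\lambda\le f\le f(a)$.

(iii) Necessity follows from (3.4). For sufficiency, suppose that $A\in\mathcal A$ and that $\mathscr P_A(f)$ has no solution. By (3.3), there is $0\ne u\in A^\infty\cap Q$. On the closed convex set $S:=A\cap L_{\lambda+1}$, define
$$\varphi(x):=\lim_{t\to+\infty}f(x+tu).$$
Then $\varphi$ is convex and $\lambda\le\varphi\le f$. Take a minimizing sequence $\{a_n\}\subset S$ and numbers $\alpha_n>0$ with $\sum\alpha_n=1$ and $\sum\alpha_n\|a_n\|<\infty$. Put $a:=\sum\alpha_na_n\in S$.

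If $\varphi(a)=\lambda$, then $C:=a+\mathbb R_+u\subset A$ is active, and $\inf_Cf=\lambda$ is not attained.

If $\varphi(a)>\lambda$, choose $n$ with $\varphi(a_n)\le f(a_n)<\varphi(a)$. Write $a=\alpha_na_n+(1-\alpha_n)a'$ with $a'\in S$. Put $e:=a'-a$ and $s_0:=(1-\alpha_n)/\alpha_n$, so that $a_n=a-s_0e$. Since $\varphi(a_n)\neq\varphi(a)$, the vectors $e$ and $u$ are linearly independent.

The function $\psi(s):=\varphi(a+se)$ is finite and convex on $[-s_0,1]$, and $\psi(-s_0)<\psi(0)$. Hence $\psi$ is continuous at $0$, and $\psi(s)>\psi(0)$ for $0<s\le1$. The set
$$C:=\{a+se+tu:0<s\le1,\ t\ge1/s\}$$
is closed, convex and planar, and contains no line. On it, $f(a+se+tu)\ge\psi(s)>\psi(0)$, while
$$\inf_Cf=\inf_{0<s\le1}\psi(s)=\psi(0)>\inf_Xf.$$
So $C$ is active and $\mathscr P_C(f)$ has no solution. □

**Example 3.1.** Let $e$ and $u$ be linearly independent vectors in an infinite dimensional WCG space. Both functions below are $+\infty$ where not specified.

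(a) Let $f(se+tu):=s$ for $s,t\in\mathbb R$. It attains every finite infimum on a closed convex set of dimension at most one. It does not attain its infimum on $\{se+tu:s>0,\ t\geq 1/s\}$. So dimension two cannot be lowered in Theorem 3.5(iii).

(b) Let $f(se+tu):=-\sqrt{st}$ for $s,t\ge0$. If $f$ is bounded below on an unbounded closed convex subset of this quadrant, that subset lies in one of the two axes, where $f=0$. So the condition in (iii) holds. The condition in (ii) fails for $H=\mathbb R_+u$. Thus all the problems $\mathscr P_A(f)$ with $A\in\mathcal A$ have solutions, but they are not all well-posed.

**Example 3.2.** The positive cone $B$ of $L^1[0,1]$ is not thick. Indeed, given a finite dimensional subspace $V$, there is a set of positive measure on which all elements of $V$ are essentially bounded. The functions essentially unbounded below on that set are dense and lie outside $B+V$. Hence all six statements of Theorem 3.4 fail for $B$, although $B-B=L^1[0,1]$.

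Consider the lower semicontinuous convex functions
$$f_1(x):=-\int_0^1\log x\qquad\text{and}\qquad f_2(x):=\int_0^1\frac1x,$$
both equal to $+\infty$ unless $x>0$ almost everywhere. Their domains lie in $B$.

A half-line on which $f_1$ is bounded above has a nonnegative direction, so $f_1$ tends to $-\infty$ along it. By Theorem 3.5(ii), $\mathscr P_A(f_1)$ is $\mathscr{WG}$-well-posed solvable for every $*$-continuous $A$ with $\inf_Af_1$ finite.

On the other hand, $\inf f_2=0$, while $f_2(1+t\chi_{[0,1/2]})$ decreases strictly to $1/2$ as $t\to\infty$. By (3.4), there is a $*$-continuous set on which $f_2$ has infimum $1/2$ and no minimizer.
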